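# Freezing the Controller: Slow Normalizers Leave Most Checkpoints of Noisy Gated Linear Recurrent Networks Stable, While Batch Normalization Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizer that adapts during training is switched off at inference. In a recurrent network this removes a feedback loop, and what remains may be unstable. We study running-average normalizers, whose gain-one member is batch normalization (BN), in networks with bounded weights and Gaussian noise in every channel. Our guarantees concern a uniformly random checkpoint of a long run. They hold at every batch size and for any optimizer, provided the gain and the weight steps are small. First, in any Lipschitz network, training mode and inference mode are close in total variation over a horizon that grows polynomially as the gain and steps shrink. Second, in any stack of gated linear recurrences with bounded Lipschitz gates and drives and i.i.d. inputs, the frozen network is stable for all time with probability tending to one. No stability constraint is placed on the weights. For a single recurrence, polynomially small gain and steps suffice, and the exponent needed to control the $p$-th moment has exact order $1/(2-p)$ as $p\to2$. Third, BN has no such guarantee. On a four-channel linear network its stored statistics make inference diverge at every batch size, even with population statistics.

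## 1 Introduction

Batch normalization uses one network for training and another for inference (Ioffe & Szegedy, 2015). The first rescales each channel by statistics of the current batch, and the second by stored constants. Normalizers with memory narrow the gap by using running averages in training too (Liao et al., 2016; Ioffe, 2017; Chiley et al., 2019). Anonymous (2026) arranges such rules in a family indexed by a gain, with BN as the deadbeat member of gain one. That paper finds its tracker no better than BN on ResNet-20. It traces the deficit to the stored state and advises storing a slow average that training does not use. Its theory holds the weights fixed and relies on an acyclic graph, where a normalizer only observes its input.

Recurrence changes the normalizer's role. Each correction comes back in later inputs, so the normalizer is a controller in the literal sense, and it may be the only thing keeping the activations bounded. BN is known to be awkward in this setting (Laurent et al., 2016). The usual responses are separate statistics for each time step (Cooijmans et al., 2017) or per-example normalization (Ba et al., 2016).

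We ask when this controller can be switched off. The stable settings of the statistics form an unknown and generally nonconvex set, which moves as the weights are trained. The statistics need not converge, and each channel sees only its own mean and variance.

The answer is that a slow normalizer can usually be switched off, as long as every channel receives some Gaussian noise and the weights also move slowly. The argument has three steps. (i) A running variance limits the long-run energy of its output in any network of linear growth (Lemma 1). (ii) In a Lipschitz network this budget makes the statistics move so little, over most windows, that the noise hides their motion (Theorem 2). (iii) If the recurrence is linear in its state, noise would excite any unstable direction of the frozen network and break the budget. Most checkpoints are therefore stable for all time. This holds for deep stacks with i.i.d. inputs (Theorem 4), and with polynomial bounds for one recurrence with mixing inputs (Theorem 5).

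At gain one the conclusion fails. BN can keep every batch standard deviation below 3 while every stored scale below an arbitrarily large constant makes inference diverge (Theorem 7). At a fixed batch size and weak noise, averages of its batch variances also fail for typical large symmetric weight matrices (Theorem 8). In a loop, then, a slow tracker with one example per step has a guarantee that BN lacks even with unlimited data.

## 2 The budget a normalizer enforces

A network with $n$ channels runs on a batch of $B\ge1$ independent input streams. We write $\langle\cdot\rangle$ for the average over streams, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Starting from $z_0=y_0=\mu_0=0$ and $\sigma_0^2=\epsilon$, training mode computes

$$z_t=F_{w_{t-1}}(y_{t-1},x_t)+\xi_t, \tag{1}$$

$$\mu_t=(1-\alpha)\mu_{t-1}+\alpha\langle z_t\rangle, \tag{2}$$

$$\sigma_t^2=(1-\alpha)\sigma_{t-1}^2+\alpha\big(\langle(z_t-\mu_t)^2\rangle+\epsilon\big), \tag{3}$$

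$$y_t=(z_t-\mu_t)/\sigma_t. \tag{4}$$

Here $x_t$ is the input, $\xi_t$ is noise, $w_t\in\mathcal W$ holds the weights, and (2)–(4) act channel by channel. The map $F$ includes the learned affine transformation and the activation. At $\alpha=1$ this is BN. The rule differs from that of Anonymous (2026) in averaging the second moment itself, where they average its logarithm.

A *checkpoint* is a triple $c=(w,\mu,\sigma)$. Its *frozen network* runs (1) and (4) with these three values held constant.

One number $M\ge2$ measures the size of the problem. We assume throughout:

- **(A1)** $n\le M$ and $1/M\le\epsilon\le1$. The noise is $\mathcal N(0,Q)$ with $I/M\preceq Q\preceq MI$, independent across steps and streams and independent of the inputs.
- **(A2)** $|F_w(y,x)|\le M(1+|y|)$ for all $w\in\mathcal W$, $y$ and $x$.
- **(A3)** $w_t$ is any function of the history through step $t$, and $|w_{t+1}-w_t|\le\eta$. The history consists of all inputs and pre-activations so far and an independent random seed.

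Assumption (A3) admits clipped gradient methods, fixed weights, and an optimizer that tries to destabilize the network.

Put $\gamma=\max\{\alpha,\eta\}$. In Lemma 1 and Theorems 2–5 we take $0<\alpha\le1/M$ and $N\ge\alpha^{-2}$. We draw a time $r$ uniformly from $\{1,\dots,N\}$ and a stream uniformly from the batch, independently of the run. Unaveraged $y_t,z_t$ refer to that stream, and training may continue past $N$. The letter $C$ denotes absolute constants.

**Lemma 1 (Energy budget).** Every channel satisfies $\mathbb E\,y_{r,i}^2\le1+C\alpha\log(1/\alpha)$. For $0\le k\le N$, the vectors $y_{r+k},z_{r+k},\mu_{r+k},\sigma_{r+k}$ have second moments at most $M^C$.

*Proof.* Fix a channel and let $e_t=\langle y_t^2\rangle$. Equation (3) gives $\sigma_t^2\ge\epsilon$ and

$$(1-\alpha)\,\sigma_{t-1}^2/\sigma_t^2=1-\alpha\big(e_t+\epsilon/\sigma_t^2\big). \tag{5}$$

Hence $e_t\le1/\alpha$. With (A1), (A2) and $M\le1/\alpha$, this yields $\mathbb E\sigma_N^2\le\alpha^{-C}$. Taking logarithms in (5) and summing,

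$$\frac1N\sum_{t=1}^Ne_t\le\frac{-\log(1-\alpha)}{\alpha}+\frac{\log(\sigma_N^2/\epsilon)}{\alpha N}.$$

Jensen's inequality gives the first claim. Applying it with $2N$ in place of $N$ bounds the second moment of $y_{r+k}$. The time-averaged bound passes to $z$ by (A2), and then to $\mu$ and $\sigma$, because the averaging weights in (2) and (3) sum to at most one. □

The budget concerns training mode, and BN obeys one too. Whether it carries over to inference depends on the gain.

## 3 Inference as an open loop

We first compare the two modes over a finite window. This needs a Lipschitz condition:

- **(A4)** $|F_w(y,x)-F_{w'}(y',x)|\le M|y-y'|+M|w-w'|(1+|y|)$.

All remaining proofs are in Appendix A.

**Theorem 2 (Freezing is hard to detect).** Assume (A1)–(A4), with arbitrary inputs. From time $r$, continue the chosen stream for $T$ steps, either in training mode or with the frozen network of $c_r$. The two joint laws of the history through $r$, the inputs, and $(z_{r+1},\dots,z_{r+T})$ differ in total variation by at most

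$$M^C(\gamma^2T^3)^{1/5}.$$

Any loss with values in $[0,1]$ on that window thus has nearly the same expectation in both modes. For fixed $M$, the horizon $T\ll\gamma^{-2/3}$ has the best possible order. Indeed, a bias that drifts by $\eta$ per step shifts the path by a squared distance of order $\eta^2T^3$.

In the limit of slow adaptation the horizon can be removed, and continuity is enough.

**Theorem 3 (Slow limits are ergodic).** Assume (A1)–(A3) and i.i.d. inputs. Let $\mathcal W$ be compact and $F$ continuous in $(w,y)$. Fix the network and the laws of its input and noise, and take any sequence of runs with $\gamma\to0$. Then the laws of $c_r$ are tight.

Under every limit law, almost every checkpoint $c$ has a frozen network with a unique invariant law $\nu_c$, approached in total variation from every initial state. Moreover $\mathbb E_c\,\mathbb E_{\nu_c}y_i^2\le1$ for every channel.

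This covers ReLU networks with weights of any fixed size. It places actual checkpoints near ergodic ones, which need not make them ergodic. The next section closes that gap for recurrences that are linear in their state.

## 4 Stability, moments, and the gain

**Deep stacks.** A *gated linear stack* divides the channels into blocks $1,\dots,L$ and sets

$$F_w^\ell(y,x)=A_w^\ell(y^{<\ell},x)\,y^\ell+u_w^\ell(y^{<\ell},x). \tag{6}$$

The gates $A^\ell$ and drives $u^\ell$ have norm at most $M$ and are $M$-Lipschitz in $(w,y^{<\ell})$. They may depend nonlinearly on the input and on lower blocks. Deep linear recurrent and selective state-space models have this form of recurrence (Orvieto et al., 2023; Gu & Dao, 2023). Those models constrain their transitions to be stable, whereas here $A^\ell$ may be dense, nonnormal and expanding.

Call a checkpoint *stable* if its frozen network, run on fresh data, has a stationary solution that almost surely attracts, at an exponential rate, every trajectory with the same inputs and noise.

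**Theorem 4 (Most checkpoints are stable).** Fix a gated linear stack with compact $\mathcal W$ and i.i.d. inputs, under (A1)–(A3). For every $\delta>0$ there is $\gamma_0>0$ such that, whenever $\gamma\le\gamma_0$, the checkpoint $c_r$ is stable with probability at least $1-\delta$. The threshold $\gamma_0$ does not depend on the batch size, the optimizer or $N$.

The normalizer never measures a correlation between channels, yet it keeps the frozen network stable at most times. The theorem does not need the weights or the statistics to converge.

**How small must the gain be?** For one block we can give a rate. Here $F_w(y,x)=A_w(x)y+u_w(x)$, so (A4) holds. A frozen network propagates differences by the matrices

$$K_t=A_w(x_t)\operatorname{diag}(\sigma)^{-1}.$$

For stationary ergodic bounded matrices, $t^{-1}\log\|K_t\cdots K_1\|$ converges almost surely to the Lyapunov exponent

$$\chi=\inf_t\,t^{-1}\,\mathbb E\log\|K_t\cdots K_1\|$$

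(Furstenberg & Kesten, 1960). Let $\beta(k)$ be the total variation distance between the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge k}$ and the product of their laws.

**Theorem 5 (A polynomial gain suffices).** Consider one gated linear block under (A1)–(A3), and let $0<\delta<1$.

(a) Suppose the input is stationary with $\beta(k)\le Me^{-k/M}$, and $\gamma\le(\delta/M)^C$. With probability at least $1-\delta$, the checkpoint $c_r$ is stable and $\chi\le-\delta/M^C$.

(b) Suppose the input is i.i.d., $1\le p<2$, and $\gamma\le(\delta/M)^{C/(2-p)}$. With probability at least $1-\delta$, the frozen network of $c_r$ has $\mathbb E\|K_t\cdots K_1\|^p$ decaying exponentially in $t$, and its stationary solution has a finite $p$-th moment.

When $A$ does not depend on the input, (a) bounds the spectral radius of the frozen network away from one, and all moments are finite. With gates, products of random matrices can have power-law tails (Kesten, 1973), and the growth of the exponent in (b) cannot be avoided.

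**Proposition 6 (The exponent has the right order).** Let $3/2\le p<2$. For all large $M$ there is a one-channel gated linear network, with fixed weights and i.i.d. inputs and satisfying (A1)–(A4), that has the following property at $B=1$. For every gain $\alpha\ge M^{-1/(4(2-p))}$ and every $t$, with probability $1-O_p(M^{-1/4})$ the checkpoint $c_t$ has $\mathbb E|K_1|^p>1$.

A polynomially small gain therefore secures any fixed moment below the second. No polynomially small gain secures the second moment in all gated networks, although that is the moment the normalizer tracks.

Linearity in the state is also needed for a polynomial bound. Take one channel with $F(y)=M\max\{y-M,0\}$ and $B=Q=\epsilon=1$. For $N\le e^{M^2/16}$, with probability tending to one as $M\to\infty$, all noise values are at most $M/2$ in modulus. The recurrence then never fires, and $\sigma_r\le M/2$ with probability tending to one. Such a frozen network has slope at least 2 beyond a threshold that the noise eventually crosses, so it diverges almost surely.

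## 5 The deadbeat corner cannot always be frozen

We now set $\alpha=1$ and use a linear network $F(y)=Wy$ with fixed weights. BN stores an average of its batch variances. Recalibration computes that average more accurately (Wu & Johnson, 2021). The next result shows that accuracy does not help.

**Theorem 7 (BN hides an arbitrarily large instability).** For every $\lambda\ge2$ there is a four-channel linear network, satisfying (A1)–(A4) with $M=O(\lambda^{32})$, such that:

(a) At every batch size $B\ge2$, with probability at least $0.99$, BN has $\sigma_{t,i}\le3$ for all $i$ and all $t\le e^{\lambda^2}$. With population statistics this holds for all $t$.

(b) Every frozen network with $\max_i\sigma_i\le\lambda$ has spectral radius at least 2.

The last batch, a running average and a full recalibration all fail. So does any of them with the scales multiplied by a safety factor up to $\lambda/3$. BN alternates between two sets of scales, and the growth created at one step is cancelled at the next. Constant scales in that range cannot reproduce the cancellation. On the same network, Theorem 5 gives stable checkpoints from a single stream with gain $\lambda^{-C}$.

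That example is built by hand. At a fixed batch size, failure also occurs for random weights.

**Theorem 8 (BN fails for typical symmetric weights).** Fix $B\ge2$. There is $\kappa>0$ for which the following holds. Let $W$ be symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. Let $Q\preceq\kappa^2I$ and $\epsilon\le\kappa^2$. With probability tending to one as $n\to\infty$, storing any convex combination of BN's vectors $\sigma_t^2$, $t\le e^{\kappa n}$, gives a frozen network of spectral radius at least $1+\kappa/2$.

Here the cause is different. A small batch normalized in every channel cannot align with the most expanding eigenvectors, so BN never measures their full growth. Unlike Theorem 7, this statement does not cover a further inflation of the variances, such as Bessel's correction.

## 6 Related work

**Normalizers with memory.** Streaming Normalization and Online Normalization train with running statistics, including in recurrent networks (Liao et al., 2016; Chiley et al., 2019). Ma & Klabjan (2024) prove convergence for diminishing gains in feedforward networks. Anonymous (2026) supplies the control view and the deadbeat corner from which we start. Failures caused by switching BN between modes are reported in reinforcement learning (Mohamad et al., 2026; Palenicek et al., 2026).

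**Stable recurrent networks.** Stability is usually enforced by projecting or parameterizing the weights (Hardt et al., 2018; Miller & Hardt, 2019; Orvieto et al., 2023). Schubert & Gros (2021) regulate the spectral radius by local rules, using random-matrix arguments for weakly correlated activity. Rawat et al. (2024) prove local stability of a divisive normalization circuit whose recurrent matrix is the identity. McClain et al. (2026) hold a network at the edge of stability with one globally pooled factor. We know of no earlier guarantee for the frozen state of a per-channel normalizer with arbitrary recurrent weights, gates and ongoing training.

**Slow adaptation.** Classical results infer stability or instability of a slowly varying linear system from its frozen matrices (Desoer, 1970; Skoog & Lau, 1972). We reason in the other direction, with a variation that depends on the trajectory. Comparing an adaptive chain with a frozen one over a window is the idea behind diminishing adaptation (Roberts & Rosenthal, 2007), where ergodicity of the frozen chains is assumed. Theorem 3 is the occupation-measure argument of Kurtz (1992) and Artstein & Vigodner (1996), with tightness supplied by Lemma 1. The link between stationary solutions and negative exponents is due to Brandt (1986) and Bougerol & Picard (1992). Lemma 10 is a finite-time form of it.

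## 7 Limitations and conclusion

**Limitations.** The guarantees need noise in every channel, bounded weights and small weight steps. They hold for most checkpoints, and they concern the arithmetic average (3) with a constant gain. Theorem 4 gives no rate, and we have not optimized the exponents of Theorem 5. For general nonlinear networks we obtain only a finite horizon or a limit statement. We make no claim that training reaches a low loss, and we report no experiments.

**Conclusion.** In a recurrent network the gain decides whether a normalizer can conceal an instability. BN can do so at any batch size, and averaging its statistics afterwards does not repair the network. In noisy gated linear recurrences, a sufficiently slow average that is itself used in training leaves most checkpoints stable.

## A Proofs

### A.1 Proof of Theorem 2

Put $\Lambda=(\gamma^2T^3)^{-1/5}$. We may assume $\Lambda\ge2$, since otherwise the bound is trivial. Then $T\le N$ and

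$$\alpha\Lambda T\le\gamma(\Lambda T)^{3/2}=1/\Lambda\le1/2.$$

Let $\Gamma_s=n+\langle|y_s|^2\rangle+|y_s|^2$. For $r\le s<r+T$, let $G_s$ be the event $\sum_{t=r}^s\Gamma_t\le\Lambda T$, which is determined at time $s$. Put $G=G_{r+T-1}$. Lemma 1 and Markov's inequality give $\mathbb P(G^c)\le M^C/\Lambda$.

*The statistics move little.* Work on $G_s$ and fix a channel. By (5), $\sigma_{t-1}^2/\sigma_t^2\ge1-\alpha(1+e_t)$, so $\sigma_r^2/\sigma_s^2\ge1-\alpha\Lambda T$. By (3), $\sigma_s^2/\sigma_r^2\ge1-\alpha T$. Hence $|\sigma_s/\sigma_r-1|\le\alpha\Lambda T$. Next,

$$\mu_t-\mu_{t-1}=\frac{\alpha}{1-\alpha}\,\sigma_t\langle y_t\rangle,\qquad|\langle y_t\rangle|\le\frac{1+e_t}2,$$

so $|\mu_s-\mu_r|\le2\alpha\Lambda T\sigma_r$. The vector $\hat y_s=(z_s-\mu_r)/\sigma_r$ therefore satisfies

$$|\hat y_s-y_s|\le\alpha\Lambda T\big(|y_s|+2\sqrt n\big).$$

Define $\Delta_s=F_{w_r}(\hat y_s,x_{s+1})-F_{w_s}(y_s,x_{s+1})$. By (A3) and (A4), $|\Delta_s|^2\le13M^2(\gamma\Lambda T)^2\Gamma_s$ on $G_s$. Thus

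$$\sum_{s=r}^{r+T-1}|\Delta_s|^2\mathbf 1_{G_s}\le13M^2\gamma^2(\Lambda T)^3=13M^2/\Lambda^2. \tag{7}$$

*The noise hides the motion.* Let $\mathbb P$ be the law of training through time $r+T$. Obtain $\mathbb P'$ by adding $\Delta_s\mathbf 1_{G_s}$ to $z_{s+1}$ in the chosen stream for $r\le s<r+T$. Obtain $\mathbb P''$ by adding $\Delta_s$ instead. In both cases the tracker and optimizer apply their usual rules to the altered history. Under $\mathbb P''$ the chosen stream follows the frozen network of $c_r$.

The chain rule for relative entropy and (7) give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\tfrac12\,\mathbb E\sum_s|Q^{-1/2}\Delta_s|^2\mathbf 1_{G_s}\le M^C/\Lambda^2.$$

By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P')\le M^C/\Lambda$. The laws $\mathbb P'$ and $\mathbb P''$ agree on $G$, so

$$\mathrm{TV}(\mathbb P',\mathbb P'')\le\mathbb P'(G^c)\le\mathbb P(G^c)+\mathrm{TV}(\mathbb P,\mathbb P').$$

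Hence $\mathrm{TV}(\mathbb P,\mathbb P'')\le M^C/\Lambda$. □

### A.2 Proof of Theorem 3

By Lemma 1 the pairs $(c_r,z_r)$ are tight. Pass to a subsequence with limit law $\nu$. For bounded Lipschitz $f$, the function

$$\mathcal Pf(c,z)=\mathbb E f\big(c,\;F_w((z-\mu)/\sigma,x)+\xi\big)$$

is bounded and continuous, and $\mathbb Ef(c_r,z_{r+1})=\mathbb E\,\mathcal Pf(c_r,z_r)$.

Lemma 1, (2), (3) and (A3) show that $c_{r+1}-c_r\to0$ in probability. Since $r$ is uniform,

$$\mathbb Ef(c_{r+1},z_{r+1})-\mathbb Ef(c_r,z_r)=O(1/N).$$

Therefore $\int\mathcal Pf\,d\nu=\int f\,d\nu$ for all such $f$. Disintegrating, the conditional law $\nu_c$ of $z$ is invariant for the frozen network, for almost every $c$.

The frozen transition laws have everywhere positive densities, so they are mutually equivalent. Doob's theorem states that an invariant probability of such a chain is unique and attracts every initial state in total variation (see Kulik & Scheutzow, 2015). The moment bound follows from Lemma 1 and Fatou's lemma. □

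### A.3 Two lemmas

**Lemma 9 (Noise cannot be cancelled).** Let $Z$ be Gaussian with any mean and covariance $\Sigma$. Then $\mathbb P(|Z|^2\ge\frac12\operatorname{tr}\Sigma)\ge1/12$. Consequently, for $R>0$,

$$\mathbb E\min\{|Z|^2,R\}\ge\tfrac1{24}\min\{\operatorname{tr}\Sigma,R\}.$$

*Proof.* Each coordinate has $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$, so Minkowski's inequality gives $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$. Apply the Paley–Zygmund inequality and $\mathbb E|Z|^2\ge\operatorname{tr}\Sigma$. □

For a sequence of matrices $K_t$, define the Gramians

$$P_1=I,\qquad P_k=K_kP_{k-1}K_k^\top+I.$$

**Lemma 10 (Bounded Gramians force contraction).** Let $K_t$ be stationary and ergodic, of dimension at most $M$, with $\|K_t\|\le M^2$. Let $T\ge2$ and $R\ge1$. If $\frac1T\sum_{k\le T}\mathbb P(\operatorname{tr}P_k\le2\Lambda)\ge\frac12$, then

$$2(T-1)\chi\le1+\log R+6T\log M\cdot\mathbb P(\operatorname{tr}P_T>R)-\frac{T}{4\Lambda}.$$

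*Proof.* Let $X_1=I$ and $X_k=K_kX_{k-1}K_k^\top$. If $X_{k-1}\preceq aP_{k-1}$, then

$$X_k\preceq a(P_k-I)\preceq a\,(1-1/\operatorname{tr}P_k)\,P_k.$$

By induction,

$$\log\|K_T\cdots K_2\|^2\le\log\operatorname{tr}P_T-\sum_{k=2}^T\frac1{\operatorname{tr}P_k}.$$

The sum has expectation at least $T/(4\Lambda)-1$, and $\operatorname{tr}P_T\le M^{6T}$ always. The left side has expectation at least $2(T-1)\chi$. □

### A.4 Proof of Theorem 4

Drive all frozen networks by one two-sided i.i.d. sequence of inputs and noise. Block $\ell$ obeys

$$z^\ell_t=K_tz^\ell_{t-1}+h_t,\qquad K_t=A^\ell\operatorname{diag}(\sigma^\ell)^{-1},\qquad h_t=u^\ell-K_t\mu^\ell+\xi_t^\ell,$$

and $\|K_t\|\le M/\sqrt\epsilon\le M^2$. Call a checkpoint *contracting* if, for $\ell=1,\dots,L$ in turn, these matrices have a negative exponent along the stationary solution of the lower blocks. Step 1 constructs those solutions. Each of Steps 1–3 is an induction on $\ell$.

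*Step 1: contracting implies stable.* Since $\chi<0$, we can choose $T$ and $b>0$ so that the bounded variables

$$f_t=\log\big(\|K_t\cdots K_{t-T+1}\|+b\big)$$

have mean $-3a<0$. Birkhoff's theorem for the $T$-step shift, in both time directions, gives almost surely

$$\|K_t\cdots K_{s+1}\|\le\exp\big(-3a(t-s)/T+o(|s|+|t|)\big),\qquad s\le t. \tag{8}$$

Also $|h_s|\le e^{o(|s|)}$. So the series

$$Z_t=\sum_{s\le t}K_t\cdots K_{s+1}h_s \tag{9}$$

converges to a stationary solution, and $|Z_t|\le e^{o(|t|)}$.

Take another trajectory from time 0. Its lower blocks converge exponentially by induction, so its coefficients $K'_t,h'_t$ approach $K_t,h_t$ exponentially. The slack $b$ makes (8) valid for $K'$ when $s\ge0$. The difference $d_t$ between the trajectory and $Z_t$ satisfies

$$d_t=K'_td_{t-1}+(K'_t-K_t)Z_{t-1}+h'_t-h_t.$$

The forcing decays exponentially, and by (8) so does $d_t$.

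*Step 2: contracting checkpoints form an open set.* Let $c_j\to c$ with $c$ contracting. Suppose that, for large $j$, the lower blocks of $c_j$ have negative exponents, and that their stationary solutions converge in probability to those of $c$. Then $K_0(c_j)\to K_0(c)$ and $h_0(c_j)\to h_0(c)$ in probability.

Use the $T,b,a$ chosen for $c$. Bounded convergence gives $f_0(c_j)\to f_0(c)$ in $L^1$, so block $\ell$ has a negative exponent for large $j$. By the maximal ergodic theorem,

$$\mathbb P\Big(\sup_{m\ge1}\frac1m\sum_{i=0}^{m-1}|f_{-iT}(c_j)-f_{-iT}(c)|>a\Big)\le\frac{\mathbb E|f_0(c_j)-f_0(c)|}{a}\to0.$$

Outside this event, the products $K_0\cdots K_{-k+1}$ of $c_j$ have norm at most $He^{-ak/T}$, where $H$ is a finite random variable that does not depend on $j$. Also $|h_s(c_j)|\le|\xi_s|+O(1)$ uniformly in $j$. So the tails of (9) are uniformly small there, while each term converges in probability. Hence $Z_0(c_j)\to Z_0(c)$ in probability, which completes the induction.

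*Step 3: an invariant law implies contracting.* Start the frozen network from an invariant law, and suppose the lower blocks have negative exponents. They form a Markov chain with a unique invariant law, so $(K_t)_{t\ge1}$ has its stationary distribution.

Condition on the initial state, the inputs, and the noise of the lower blocks. This fixes the gates and drives of block $\ell$. Its noise stays Gaussian with covariance at least $I/M$, because Schur complements preserve that lower bound. Thus $z_k^\ell$ is conditionally Gaussian with covariance at least $P_k/M$. By Lemma 9,

$$\mathbb P(\operatorname{tr}P_k>R)\le12\,\mathbb P\big(|z_k^\ell|^2\ge R/(2M)\big).$$

The right side does not depend on $k$ and tends to zero as $R\to\infty$. In Lemma 10, choose $\Lambda$ large, then $R$, then $T$. This gives $\chi<0$.

*Conclusion.* If the theorem failed, Step 1 would give runs with $\gamma\to0$ in which $c_r$ is contracting with probability below $1-\delta$. By Theorem 3 and Step 3, a subsequence of the laws of $c_r$ converges to a law carried by contracting checkpoints. That set is open by Step 2, so its probabilities tend to one by the portmanteau theorem. This is a contradiction. □

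### A.5 Proof of Theorem 5

*A Gramian bound.* Let $R\ge M^2$ be an integer and put $T=16R$. If $\gamma\le(MR)^{-C}$, Theorem 2 with horizon $2T$ has error at most $1/R$. Let $\hat z$ be the frozen continuation. For $1\le k\le T$, Lemma 1 gives

$$\mathbb E\min\{|\hat z_{r+T+k}|^2,R\}\le\mathbb E|z_{r+T+k}|^2+1\le M^C.$$

Given the history through $r$ and the inputs, $\hat z_{r+T+k}$ is Gaussian. Keeping only its last $k$ noise terms shows that its covariance is at least $P_k/M$, where $P_k$ is built from the gates after time $r+T$. Lemma 9 yields $\mathbb E\min\{\operatorname{tr}P_k,R\}\le M^C$.

Now replace those later inputs by a stationary sequence independent of $c_r$. By (A3), this changes the expectation by at most $R\beta(T)\le1$. Markov's inequality then shows that, with probability at least $1-\delta$, the frozen network of $c_r$ on fresh inputs satisfies

$$\mathbb E\min\{\operatorname{tr}P_T,R\}+\frac1T\sum_{k\le T}\mathbb E\min\{\operatorname{tr}P_k,R\}\le\Lambda,\qquad\Lambda=M^C/\delta. \tag{10}$$

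Here $\Lambda\ge M$ does not depend on $R$. Fix such a checkpoint. In particular, $\mathbb P(\operatorname{tr}P_T\ge R)\le\Lambda/R$.

*(a)* Take $R=\lceil96\Lambda^2\log M\rceil$. Since $R\ge2\Lambda$, (10) implies the hypothesis of Lemma 10. Each of $1+\log R$ and $6T\Lambda\log M/R$ is at most $T/(16\Lambda)$. Hence $\chi\le-1/(16\Lambda)$, and stability follows as in Step 1 of Appendix A.4. The requirement on $\gamma$ has the form $(\delta/M)^C$.

*(b)* Take $R=\lceil(4M^4\Lambda)^{2/(2-p)}\rceil$. Let $\Pi_0=I$ and $\Pi_m=K_TK_{T-1}\cdots K_{T-m+1}$, a product of $m$ i.i.d. factors. Then $\operatorname{tr}P_T\ge\sum_{m<T}\|\Pi_m\|^2$.

Let $\tau$ be the first $m$ with $\|\Pi_m\|\le1/4$, or $\|\Pi_m\|^2\ge R$, or $m=T-1$. Always $\|\Pi_\tau\|\le M^2\sqrt R$. If $\|\Pi_\tau\|>1/4$, then either one term of the sum reaches $R$ or all $16R$ terms exceed $1/16$. In both cases $\operatorname{tr}P_T\ge R$. Therefore

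$$\mathbb E\|\Pi_\tau\|^p\le\frac14+M^4R^{p/2}\,\frac{\Lambda}{R}\le\frac12.$$

Restarting this rule at each stopping time cuts the infinite product into i.i.d. blocks $U_1,U_2,\dots$ of length at most $T$. The first $t$ factors contain at least $\lfloor t/T\rfloor$ complete blocks, and an incomplete block has norm below $\sqrt R$. So

$$\mathbb E\|\Pi_t\|^p\le R\sum_{j\ge\lfloor t/T\rfloor}\mathbb E\prod_{i\le j}\|U_i\|^p\le4R\,2^{-t/T}.$$

In (9), $h_s$ is independent of the product that multiplies it, so the series converges in $L^p$. The requirement on $\gamma$ has the form $(\delta/M)^{C/(2-p)}$. □

### A.6 Proof of Proposition 6

Put $p'=2p-2\in[1,p)$. Let $F(y,x)=xy$, where $x=1$ with probability $\pi$ and $x=0$ otherwise. Choose $\pi$, depending only on $p$, so that $\pi^{1/p}\ge6\pi^{1/p'}$. Set $\sqrt\epsilon=4\pi^{1/p'}$ and $Q=1/M$. Assumptions (A1)–(A4) hold for large $M$.

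Since $\sigma_t\ge\sqrt\epsilon$ and $x_{t+1}$ is independent of the past,

$$\|z_{t+1}\|_{L^{p'}}\le\tfrac14\big(\|z_t\|_{L^{p'}}+\|\mu_t\|_{L^{p'}}\big)+M^{-1/2}.$$

By induction, both norms on the right are at most $2M^{-1/2}$. From (3),

$$\sigma_t^2-\epsilon=\sum_{j<t}\alpha(1-\alpha)^j(z_{t-j}-\mu_{t-j})^2.$$

The power $p'/2=p-1$ is subadditive, and $\sum_j(1-\alpha)^{j(p-1)}\le2/\alpha$. Hence

$$\mathbb P(\sigma_t^2>2\epsilon)\le\epsilon^{1-p}\,\mathbb E(\sigma_t^2-\epsilon)^{p-1}\le32\,(M\epsilon)^{1-p}\alpha^{p-2}=O_p(M^{-1/4}).$$

When $\sigma_t^2\le2\epsilon$, we have $(\mathbb E|K_1|^p)^{1/p}=\pi^{1/p}/\sigma_t\ge6/(4\sqrt2)>1$. □

### A.7 Proof of Theorem 7

Let $\mathbf 1=(1,1,1,1)$, $v=(1,1,-1,-1)$ and $d=(1,2,1,2)$. Define

$$a=(1,-\tfrac12,1,-\tfrac12)+3\lambda(1,-1,-1,1),\qquad b=\tfrac14v+2\lambda(-1,1,-1,1),$$

and $W=va^\top+db^\top$. Direct calculation gives

$$a^\top\mathbf 1=b^\top v=1,\qquad a^\top v=a^\top d=b^\top\mathbf 1=0,\qquad b^\top d=4\lambda. \tag{11}$$

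*(b)* The diagonal of $W$ is $(\lambda+\frac54,\lambda,\lambda-\frac54,\lambda)$, which is positive. If all $\sigma_i\le\lambda$, then $W\operatorname{diag}(\sigma)^{-1}$ has trace at least 4 and rank at most 2. Its spectral radius is therefore at least 2.

*(a)* Let $\kappa$ be a small absolute constant. Put

$$s=(\kappa/\lambda)^8,\qquad\zeta=\sqrt s=\kappa^4\lambda^{-4},\qquad\delta=\kappa\lambda^{-3}.$$

Take $\epsilon=s^4$ and $\xi_t=s\,vg_t+s^2g'_t$, with independent standard Gaussians $g_t\in\mathbb R$ and $g'_t\in\mathbb R^4$. Then $M=O(s^{-4})$ suffices.

View each channel as a vector indexed by the batch, with norm $\|h\|_B=\langle h^2\rangle^{1/2}$, and write $\bar h=h/\|h\|_B$. All error terms below are in this norm, with absolute constants. Consider the event that

- the centered vector $g=g_1-\langle g_1\rangle$ has norm at least $s^{1/4}$, and
- $g_t$ and all coordinates of $g'_t$ have norm at most $s^{-1/4}$ for $t\le e^{\lambda^2}$.

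By chi-square tail bounds, its complement has probability at most $Cs^{1/4}+Ce^{\lambda^2}\exp(-s^{-1/2}/4)$, uniformly in $B\ge2$. This is below $0.01$ for small $\kappa$. With population statistics both conditions hold for all $t$.

On this event the noise is $O(\zeta)$ at every step, $\sigma_1\le3$, and $y_1=v\bar g+O(\zeta)$. By (11), $z_2=d\bar g+O(\lambda\zeta)$. So $\sigma_2\le3$, and $y_2$ is within $\delta$ of $\mathbf 1\bar g$.

Suppose now that $y_t$ is within $\delta$ of $\mathbf 1e$ for a centered unit vector $e$. Put

$$h=a^\top y_t=e+O(\lambda\delta),\qquad k=b^\top y_t=O(\lambda\delta).$$

Both are centered, and $z_{t+1}=vh+dk+O(\zeta)$. Expanding the normalization to first order, and using $v_i=\pm1$,

$$y_{t+1}=v\bar h+dk'+O(\lambda^2\delta^2+\zeta),\qquad k'=\frac{k-\langle k\bar h\rangle\bar h}{\|h\|_B}.$$

By (11), $a^\top$ annihilates both displayed terms. Thus

$$a^\top y_{t+1}=O(\lambda^3\delta^2+\lambda\zeta)=O(\kappa\delta),\qquad h':=b^\top y_{t+1}=\bar h+O(\kappa).$$

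It follows that $z_{t+2}=dh'+O(\kappa\delta)$ and $y_{t+2}=\mathbf 1\bar h'+O(\kappa\delta)$. For small $\kappa$ the error is at most $\delta$, which closes the induction. The scales at the two steps are $1+O(\kappa)$ and $d_i+O(\kappa)$, so they never exceed 3. □

### A.8 Proof of Theorem 8

*Normalized batches miss the spectral edge.* Let $\mathcal S$ be the set of $n\times B$ matrices with unit rows. We claim that for some $\kappa>0$ depending on $B$, with probability tending to one,

$$\max_{Y\in\mathcal S}\|WY\|_F\le(2-4\kappa)\sqrt n. \tag{12}$$

Let $b$ be the infimum of $\mathbb E(|g|-1)^2$ over centered Gaussian vectors $g\in\mathbb R^B$ with $\mathbb E|g|^2\le4$. It is positive by compactness.

Put $m=\lceil\theta n\rceil$ for a small $\theta>0$. The span of the $m$ eigenvectors with the largest absolute eigenvalues is uniformly distributed. We may therefore represent it as the column space of a standard Gaussian $n\times m$ matrix $G$. With probability tending to one, the singular values of $G$ lie in $[\sqrt n/2,2\sqrt n]$. The projection of any $Y\in\mathcal S$ onto this span is then $GH$ with $\|H\|_F\le2$.

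For fixed $H$, the Frobenius distance from $GH$ to $\mathcal S$ is a 2-Lipschitz function of $G$ with mean square at least $bn$. By Gaussian concentration it is at least $\sqrt{bn}/2$, except with probability $e^{-bn/C}$. The ball $\|H\|_F\le2$ has a $(\sqrt b/8)$-net of size at most $(48/\sqrt b)^{Bm}$. For small $\theta$, a union bound shows that the distance is at least $\sqrt{bn}/4$ for all $H$ in the ball.

Every $Y\in\mathcal S$ thus has squared norm at least $bn/16$ outside the span. We have $\|W\|\to2$, and by the semicircle law the remaining eigenvalues stay a fixed distance below 2 in modulus. This proves (12). By convexity, (12) extends to matrices whose rows have norm at most one.

*The stored scales are too small.* BN's output matrix, divided by $\sqrt B$, has such rows. The noise matrix, divided by $\sqrt B$, has Frobenius norm at most $2\kappa\sqrt n$, except with probability $e^{-n/C}$ per step. After decreasing $\kappa$ if needed, with probability tending to one,

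$$|\sigma_t|\le(2-4\kappa)\sqrt n+2\kappa\sqrt n+\sqrt{n\epsilon}\le(2-\kappa)\sqrt n\qquad\text{for all }t\le e^{\kappa n}.$$

The bound is preserved by convex combinations of the vectors $\sigma_t^2$. So the diagonal matrix $D$ of stored scales has $\operatorname{tr}D\le(2-\kappa)n$.

Let $\rho$ be the spectral radius of $WD^{-1}$. This matrix is similar to $D^{-1/2}WD^{-1/2}$, so $W\preceq\rho D$. Hence $\operatorname{tr}(WX)\le\rho\operatorname{tr}D$ for every $X\succeq0$ with unit diagonal. Montanari & Sen (2016) prove that the maximum of $\operatorname{tr}(WX)/n$ over such $X$ tends to 2 in probability. Therefore, for large $n$,

$$\rho\ge\frac{2-o(1)}{2-\kappa}\ge1+\frac\kappa2.\qquad\square$$
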